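# How Small Can the Coupling Gain of a Distributed Observer Be? A Sharp 2/π Bound for Commutative Coupling over Undirected Switching Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Koo, Lee, and Shim proved that a distributed observer whose coupling matrices commute with the system matrix is stable, under joint detectability and recurrent connectivity, once its coupling gains exceed a threshold. We determine how small this threshold can be relative to that of the time-averaged network. For commutative coupling over any undirected switching network, the ratio is at least $2/\pi$. This constant is best possible, already for a two-dimensional system over periodic, always connected networks with sufficiently many agents. For a bounded interval of stabilizing gains, the sharp constant is the reciprocal of a complete elliptic integral. No positive constant exists if either commutativity or undirectedness is dropped. We also show that the stabilizing common gains of three agents can form any nonempty finite union of open intervals bounded away from zero.

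*Index Terms*—Coupling gain, distributed observer, fundamental limitations, switching networks.

## I. Introduction

In distributed state estimation, $N$ agents cooperate to reconstruct the state of a system

$$\dot x=Ax\in\mathbb R^n,\qquad y_i=C_ix,\quad i\in\mathcal N:=\{1,\dots,N\},\tag{1}$$

of which agent $i$ measures only $y_i$. When (1) is exponentially unstable, the agents must be coupled strongly enough to overcome its growth. Since strong coupling amplifies noise and complicates discretization, one would like to know the least gain that suffices.

Over switching networks, the available results give sufficient gains. Neutrally stable systems are treated over jointly connected networks in [3]. General systems are treated by high gain when the network stays strongly connected [4], and by averaging when it switches fast [5]. Leader-following problems with limited instability are solved over jointly connected networks in [6].

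Closest to this paper, Koo, Lee, and Shim [1] analyze the observer of [2] when its coupling matrices commute with $A$. They reduce stability to a decay-rate condition on a coupling-only system. For jointly detectable systems over uniformly recurrently strongly connected networks, they deduce that all gains above some threshold $\gamma^*$ are stabilizing. They give no lower bound on $\gamma^*$.

A natural benchmark is the threshold $\gamma_{\rm av}$ of the time-averaged graph, and several results suggest that undirected switching cannot improve on it. This holds for two periodically alternating graphs by the eigenvalue inequalities of [7], from which [8] argues that temporal networks slow down diffusion. A related monotonicity is known for symmetric positive systems [9]. For symmetric flows in general, [10] estimates the slowest decay compatible with a given excitation level, whereas a lower bound on the gain concerns the fastest. Multiple stability windows are known for randomly switched nonsymmetric systems [11] and in synchronization [12]. To our knowledge, neither a sharp comparison with the averaged network nor a description of the stabilizing gains is available for the observer of [1], [2].

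For commutative coupling over undirected networks, we prove the following.

1. If all common gains in $(a,b)$ are stabilizing, then $a\,K(a/b)\ge\gamma_{\rm av}$, where $K$ is the complete elliptic integral of the first kind. In particular, $\gamma^*\ge(2/\pi)\gamma_{\rm av}$. No periodicity or dwell time is required (Theorem 1).
2. This bound is sharp for all $0<a<b\le\infty$, with $n=2$ and the number of agents unrestricted (Theorem 2). Thus switching can lower the threshold, and the supremum of the saving is $1-2/\pi\approx36.3\%$.
3. Every nonempty finite union of open intervals bounded away from zero is the exact set of stabilizing common gains for some system with three agents that communicate in round-robin order (Theorem 3).

The tools are classical. The lower bound treats the gain as a complex variable, in the spirit of the interpolation argument for products of matrix exponentials in [13]. The matching construction combines the potential-theoretic solution of Zolotarev's problem [14] with the lattice factorization of lossless filters [15].

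Section II collects preliminaries, and Section III states the problem. Section IV contains the results, including counterexamples without either assumption. An example follows in Section V, and Section VI concludes.

*Notation:* We write $\|\cdot\|$ for the Euclidean or induced norm, $\rho(\cdot)$ for the spectral radius, and $e_1,e_2,\dots$ for the standard basis vectors. Positive (semi)definite matrices are real symmetric. The open right half-plane is $\mathbb H$.

## II. Preliminaries

### A. Communication Network

The network is given by finitely many weighted digraphs on $\mathcal N$, with weights $a_p^{ij}\ge0$ and Laplacians $\mathcal L_p$, $p\in\mathcal P$, and by a piecewise constant signal $\sigma:[0,\infty)\to\mathcal P$. It is *undirected* if every $\mathcal L_p$ is symmetric. If $\sigma$ is periodic, the *averaged graph* is the fixed graph whose weights are the means of $a^{ij}_{\sigma(t)}$ over a period.

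### B. Harmonic Measure of an Interval

For $0\le k<1$, let

$$F(w;k):=\int_0^w\frac{dt}{\sqrt{(1-t^2)(1-k^2t^2)}},\qquad K(k):=F(1;k).$$

The function $K$ is continuous and increasing, and $K(0)=\pi/2$.

Fix $J=[a,b]$ with $0<a<b<\infty$, and put $k=a/b$. By the Schwarz–Christoffel formula, $z\mapsto F(z/a;k)$ maps the first quadrant conformally onto a rectangle. The imaginary half-axis, including $\infty$, goes to the side with real part $0$, and $J$ goes to the side with real part $K(k)$.

Define $\omega(z):=\operatorname{Re}F(z/a;k)/K(k)$ on the quadrant, and extend it by $\omega(\bar z)=\omega(z)$. Then $\omega$ is continuous on $\overline{\mathbb H}\cup\{\infty\}$ and, by reflection, harmonic on $\mathbb H\setminus J$. It equals $1$ on $J$ and $0$ on $i\mathbb R\cup\{\infty\}$. Along the real axis,

$$\omega'(0)=\frac1{aK(a/b)}.\tag{2}$$

Since $\omega$ attains its maximum on $J$, it is superharmonic on $\mathbb H$. The Riesz decomposition theorem [16, Sec. 4.5] expresses it as its greatest harmonic minorant plus the Green potential of a positive measure on $J$. The minorant vanishes by the maximum principle. Hence there is a finite measure $\nu\ne0$ on $J$ such that

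$$\omega(z)=\int_J\ln\left|\frac{z+s}{z-s}\right|d\nu(s),\qquad\int_J\frac2s\,d\nu(s)=\frac1{aK(a/b)},\tag{3}$$

where the second identity follows from the first and (2).

## III. Problem Setup

### A. The Distributed Observer

Let $\bar{\mathcal O}_i$ be the unobservable subspace of $(C_i,A)$, and let $M_i$ be the orthogonal projection onto it. The observer of [1], [2] is

$$\dot{\hat x}_i=A\hat x_i-L_i(C_i\hat x_i-y_i)+\gamma_iM_i\sum_{j\in\mathcal N}a^{ij}_{\sigma(t)}(\hat x_j-\hat x_i).\tag{4}$$

Here $\gamma_i>0$, and $L_i$ has its range in $\bar{\mathcal O}_i^\perp$ and stabilizes the observable part of $(C_i,A)$. We call the observer *stable* if its error dynamics is exponentially stable, uniformly in the initial time.

By [1, Prop. 1], stability is equivalent to exponential stability of

$$\dot{\tilde x}_i=A\tilde x_i+\gamma_iM_i\sum_ja^{ij}_{\sigma(t)}(\tilde x_j-\tilde x_i)\tag{5}$$

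on the invariant subspace $\mathcal W:=\bar{\mathcal O}_1\times\dots\times\bar{\mathcal O}_N$.

**Assumption 1:** Every $M_i$ commutes with $A$. □

**Assumption 2:** The network is undirected. □

### B. The Coupling-Only System

Let $\mathbb R^n=\bigoplus_d\mathcal R_d$ be the real primary decomposition of $A$, and let $\lambda_d$ be the real part of the eigenvalues belonging to $\mathcal R_d$. Let the columns of $T_{i,d}$ be an orthonormal basis of $\bar{\mathcal O}_i\cap\mathcal R_d$. We omit every $d$ for which all these intersections are trivial. With $T_d:=\operatorname{diag}(T_{1,d},\dots,T_{N,d})$, the coupling-only system of mode $d$ is

$$\dot\xi=-\Gamma H_{\sigma(t)}\xi,\qquad H_p:=T_d^\top(\mathcal L_p\otimes I_n)T_d,\tag{6}$$

where $\Gamma:=\operatorname{diag}(\gamma_1I,\dots,\gamma_NI)$. Denote its transition matrix by $\Phi$ and its decay rate by

$$r_d:=-\lim_{\tau\to\infty}\frac1\tau\ln\sup_{s\ge0}\|\Phi(s+\tau,s)\|.$$

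The limit exists by submultiplicativity. If $\sigma$ has period $\tau$, then $r_d=-\tau^{-1}\ln\rho(\Phi(\tau,0))$.

**Proposition 1** ([1, Thm. 1 and Rem. 2]): Under Assumption 1, the observer is stable if and only if $r_d>\lambda_d$ for every $d$ with $\lambda_d\ge0$. □

### C. Gain Thresholds

For a common gain $\gamma_1=\dots=\gamma_N=\gamma$, we write $\Phi_\gamma$ and $r_d(\gamma)$.

**Definition 1:** The *stabilizing set* $\mathcal S$ consists of the common gains for which the observer is stable. The *threshold* is $\gamma^*:=\inf\{a>0:(a,\infty)\subseteq\mathcal S\}$. □

A threshold that is valid for independently chosen gains, as in [1, Thm. 4], is at least $\gamma^*$. Our lower bound therefore applies to it as well.

Under Assumption 2, each $H_p$ is positive semidefinite. Define

$$\mu_d:=\lim_{\tau\to\infty}\inf_{s\ge0}\lambda_{\min}\Big(\frac1\tau\int_s^{s+\tau}H_{\sigma(t)}\,dt\Big),\qquad\gamma_{\rm av}:=\max_{d:\lambda_d>0}\frac{\lambda_d}{\mu_d}.\tag{7}$$

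The limit exists by superadditivity. We set $\lambda_d/0:=\infty$ and $\max\emptyset:=0$.

For a periodic network, the decay rate of (6) on the averaged graph is $\gamma\mu_d$. Hence, if Assumption 1 holds, that graph is connected, and (1) is jointly detectable, then $\gamma_{\rm av}$ is exactly the threshold of the averaged graph. Formula (7) extends this benchmark to all switching signals.

## IV. Analysis of the Coupling Gain

### A. Lower Bound

The first step converts fast decay on an interval of gains into a bound on the time average.

**Proposition 2:** Suppose that Assumption 2 holds. If $r_d(\gamma)>\lambda>0$ for all $\gamma\in J=[a,b]$, where $0<a<b<\infty$, then $aK(a/b)\,\mu_d\ge\lambda$. □

*Proof:* Put $v_\tau(\gamma):=-\tau^{-1}\ln\sup_s\|\Phi_\gamma(s+\tau,s)\|$. Since the $H_p$ are bounded, $v_\tau$ is continuous. Submultiplicativity gives $v_{2\tau}\ge v_\tau$. The open sets $\{v_{2^l}>\lambda\}$ therefore increase with $l$ and cover $J$. By compactness, for all large $\tau=2^l$,

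$$\|\Phi_\gamma(s+\tau,s)\|\le e^{-\lambda\tau}\qquad\text{for all }\gamma\in J,\ s\ge0.\tag{8}$$

Fix such a $\tau$, a time $s$, and a real unit vector $w$. Let the gain be a complex number $z$, and set $f(z):=w^\top\Phi_z(s+\tau,s)w$. The Peano–Baker series shows that $f$ is entire, with

$$f(0)=1,\qquad f'(0)=-\int_s^{s+\tau}w^\top H_{\sigma(t)}w\,dt.$$

Along $\dot\xi=-zH_{\sigma(t)}\xi$, symmetry gives $\frac d{dt}\|\xi\|^2=-2(\operatorname{Re}z)\,\xi^*H_{\sigma(t)}\xi$. Hence $|f|\le1$ on $\overline{\mathbb H}$.

The function $\ln|f|+\lambda\tau\omega$ is subharmonic on $\mathbb H\setminus J$. Its upper limit is at most $0$ on $i\mathbb R\cup\{\infty\}$, and also on $J$ by (8). The maximum principle yields

$$f(\gamma)\le e^{-\lambda\tau\omega(\gamma)},\qquad\gamma\ge0.$$

Both sides equal $1$ at $\gamma=0$. Comparing their derivatives there and using (2), we obtain

$$\frac1\tau\int_s^{s+\tau}w^\top H_{\sigma(t)}w\,dt\ge\frac\lambda{aK(a/b)}.$$

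Take the infimum over $w$ and $s$, and let $l\to\infty$. ■

**Theorem 1:** Suppose that Assumptions 1 and 2 hold. If $(a,b)\subseteq\mathcal S$ with $0<a<b\le\infty$, then

$$a\,K(a/b)\ge\gamma_{\rm av}.\tag{9}$$

In particular, $\gamma^*\ge\frac2\pi\gamma_{\rm av}$. □

*Proof:* Let $\lambda_d>0$ and $a<a'<b'<b$. Propositions 1 and 2 give $a'K(a'/b')\,\mu_d\ge\lambda_d$. Let $a'\to a$ and $b'\to b$. The last claim is the case $b=\infty$. ■

### B. Networks That Approach the Bound

We construct in turn a rational function, a product of $2\times2$ matrix exponentials, and a network. In the first two steps, $J=[a,b]$ with $0<a<b<\infty$.

**Proposition 3:** For every $\varepsilon\in(0,1)$, there exist $\tau>0$, $\kappa\in(0,1)$, and $s_1,\dots,s_l\in J$ such that

$$B(z):=\prod_{j=1}^l\frac{z^2-2\kappa s_jz+s_j^2}{z^2+2\kappa s_jz+s_j^2}\tag{10}$$

satisfies $0<B<e^{-(1-\varepsilon)\tau}$ on $J$ and $-B'(0)\le\tau/(aK(a/b))$. □

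*Proof:* For $\kappa\in(0,1)$, the kernel

$$g_\kappa(\gamma,s):=\frac12\ln\frac{\gamma^2+2\kappa s\gamma+s^2}{\gamma^2-2\kappa s\gamma+s^2}$$

is continuous on $J\times J$. It increases to the kernel in (3) as $\kappa\uparrow1$. By monotone convergence and Dini's theorem, we can fix $\kappa$ so that $\int g_\kappa(\gamma,s)\,d\nu(s)>1-\varepsilon$ on $J$.

Approximate $\nu$ weakly by measures $\nu_l=(2/\tau)\sum_{j=1}^l\delta_{s_j}$, where $\tau:=2l/\nu(J)$. Then

$$-\frac1\tau\ln B(\gamma)=\int g_\kappa(\gamma,s)\,d\nu_l(s),\qquad-\frac{B'(0)}\tau=\kappa\int\frac2s\,d\nu_l(s).$$

The first integral converges uniformly on $J$, because $g_\kappa$ is uniformly continuous. By (3), the second expression tends to $\kappa/(aK(a/b))$. Both claims therefore hold for large $l$. ■

For positive semidefinite $S_1,\dots,S_m\in\mathbb R^{2\times2}$, write

$$\Pi(\gamma):=e^{-\gamma S_m}\cdots e^{-\gamma S_1}.$$

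The next step reproduces $B$ on $J$ and also retains its derivative at the origin, which controls the time average.

**Proposition 4:** Let $B$ have the form (10). For every $\delta>0$, there exist positive semidefinite $S_1,\dots,S_m$ such that

$$|\rho(\Pi(\gamma))-B(\gamma)|<\delta\ \text{ on }J,\qquad\lambda_{\min}\Big(\sum_kS_k\Big)\le-B'(0).\qquad\square$$

*Proof:* *Step 1: a polynomial.* Put $\varphi(q):=B((1-q)/h)$, with $h>0$ so small that $|\varphi(e^{-h\gamma})-B(\gamma)|<\delta/3$ on $J$. The function $B$ is a product of factors $(z-\zeta)/(z+\bar\zeta)$ with $\operatorname{Re}\zeta>0$. Thus $\varphi$ is holomorphic near the closed unit disc. Each factor satisfies

$$1-\left|\frac{z-\zeta}{z+\bar\zeta}\right|^2=\frac{4\operatorname{Re}\zeta\,\operatorname{Re}z}{|z+\bar\zeta|^2}.$$

For $|q|=1$ and $z=(1-q)/h$, we have $\operatorname{Re}z=|1-q|^2/(2h)$. Hence there is $c>0$ such that $|\varphi(q)|\le1-c|1-q|^2$ on the unit circle.

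Write $\varphi(q)=1+\varphi'(1)(q-1)+(q-1)^2\chi(q)$. Replace $\chi$ by a Taylor polynomial that is within $\min\{c,\delta/12\}$ of it on the closed disc. This gives a real polynomial $p$ with $|p|\le1$ on the unit circle and

$$p(1)=1,\qquad hp'(1)=-B'(0),\qquad|p(e^{-h\gamma})-B(\gamma)|<2\delta/3\ \text{ on }J.$$

*Step 2: factorization, as in [15].* By the Fejér–Riesz theorem, there is a real polynomial $\tilde p$ with $|p|^2+|\tilde p|^2=1$ on the unit circle. Write $v(q):=(p(q),\tilde p(q))^\top=\sum_{j=0}^{m'}v_jq^j$ with $v_{m'}\ne0$. Then $v(1/q)^\top v(q)=1$ and $v(1)=e_1$.

If $m'\ge1$, the coefficient of $q^{m'}$ in this identity gives $v_0^\top v_{m'}=0$. Let $P$ be the orthogonal projection onto the line spanned by $v_{m'}$. Then $(I-P+q^{-1}P)v(q)$ is a polynomial of lower degree with the same two properties. By induction, there are orthogonal projections $P_k$ such that

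$$v(q)=(I-P_{m'}+qP_{m'})\cdots(I-P_1+qP_1)e_1.$$

With $S_k:=hP_k$, this gives

$$e_1^\top e^{-\gamma S_{m'}}\cdots e^{-\gamma S_1}e_1=p(e^{-h\gamma}).$$

Differentiating at $\gamma=0$ yields $\sum_{k\le m'}e_1^\top S_ke_1=-B'(0)$.

*Step 3: the last factor.* Put $m:=m'+1$ and $S_m:=R\,e_2e_2^\top$. Since $e_1^\top S_me_1=0$, the eigenvalue bound holds for every $R>0$. As $R\to\infty$, we have $e^{-\gamma S_m}\to e_1e_1^\top$ and hence $\rho(\Pi(\gamma))\to|p(e^{-h\gamma})|$, uniformly on $J$. Since $B>0$ on $J$, a large $R$ suffices. ■

We now realize such a product by an observer. A large group of agents without measurements, called *relays*, holds the two-dimensional error, and each sensor damps it in one direction.

**Proposition 5:** Let $c_1,\dots,c_\ell$ be unit vectors spanning $\mathbb R^2$, and let $S_k=\sum_j\alpha_{kj}c_jc_j^\top$, $k=1,\dots,m$, with all $\alpha_{kj}>0$. Consider $A=\lambda I_2$ with $\ell$ sensors $y_j=c_j^\top x$ and $Q$ relays with $C_i=0$. Given $\tau,a,\delta>0$, for all large $Q$ there is a $\tau$-periodic undirected network, connected at all times, with the following properties.

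1. The single mode satisfies $\tau\mu_1\le\lambda_{\min}(\sum_kS_k)$.
2. Whenever all $\gamma_i\ge a$, we have $\rho(\Phi(\tau,0))\le\rho(\Pi(\bar\gamma))+\delta$, where $\bar\gamma$ is the harmonic mean of the relay gains. □

*Proof:* Use $m$ phases of length $\Delta:=\tau/m$. In phase $k$, join any two relays with weight $1/\Delta$, and join sensor $j$ to every relay with weight $\alpha_{kj}/\Delta$.

Let $t_j$ be a unit vector orthogonal to $c_j$. The state of (6) consists of the sensor errors $t_j\eta_j$, with $\eta_j\in\mathbb R$, and the relay errors. Write the latter as $Q^{-1/2}z+d_i$, where $\sum_id_i=0$. This decomposition is orthogonal, and the quadratic form of $\Delta H_k$ is

$$\sum_j\alpha_{kj}\big\|z-\sqrt Q\,t_j\eta_j\big\|^2+\Big(Q+\sum_j\alpha_{kj}\Big)\sum_i\|d_i\|^2.\tag{11}$$

1\) Take $d_i=0$ and $\eta_j=t_j^\top z/\sqrt Q$. This vector has norm at least $\|z\|$, and (11) equals $z^\top S_kz$ for every $k$. Sum over $k$ and minimize over unit vectors $z$.

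2\) Let $G_k$ be the matrix of the positive definite form $\sum_j\alpha_{kj}\|z-t_j\eta_j\|^2$. The minimum of this form over $\eta$ is $z^\top S_kz$, so the upper left block of $G_k^{-1}$ is $S_k^{-1}$. The first term of (11) has matrix $EG_kE$, where $E:=\operatorname{diag}(I_2,\sqrt Q\,I_\ell)$. Consequently,

$$(\Delta H_k)^{-1}=US_k^{-1}U^\top+O(Q^{-1/2})$$

in norm, where $U$ is the isometric inclusion of the coordinate $z$.

Put $X_k:=\Gamma^{1/2}\Delta H_k\Gamma^{1/2}$ and $V:=\bar\gamma^{1/2}\Gamma^{-1/2}U$. Then $V^\top V=I_2$, and uniformly over gains $\gamma_i\ge a$,

$$X_k^{-1}=V(\bar\gamma S_k)^{-1}V^\top+O(Q^{-1/2}).$$

Apply the continuous function $y\mapsto e^{-1/y}$, with value $0$ at $y=0$. By polynomial approximation, it acts uniformly continuously on bounded sets of positive semidefinite matrices, independently of their size. Hence $e^{-X_k}=Ve^{-\bar\gamma S_k}V^\top+o(1)$, and

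$$\Gamma^{-1/2}\Phi(\tau,0)\Gamma^{1/2}=e^{-X_m}\cdots e^{-X_1}=V\Pi(\bar\gamma)V^\top+o(1)$$

as $Q\to\infty$, again uniformly.

The matrix $V\Pi V^\top$ is orthogonally similar to $\operatorname{diag}(\Pi,O)$, and $\|\Pi\|\le1$. By the Schur form of $\Pi$, the resolvent of $V\Pi V^\top$ has norm at most $\delta^{-1}+\delta^{-2}$ at every point of modulus at least $\rho(\Pi)+\delta$. For large $Q$, the perturbed matrix thus has no eigenvalue there. ■

**Theorem 2:** Let $0<a<b\le\infty$ and $c<K(a/b)$. There exist a jointly observable system with $A=\lambda I_2$, $\lambda>0$, and a periodic undirected network that is connected at all times, such that

$$\gamma_{\rm av}>c\,a,$$

while the observer is stable for all finite gains $\gamma_1,\dots,\gamma_N\in[a,b]$. Thus (9) and the constant $2/\pi$ are best possible, for common and for independently chosen gains. □

*Proof:* Fix a small $\varepsilon>0$. Let $J:=[a,b]$ if $b<\infty$, and $J:=[a,1/\varepsilon]$ otherwise. Propositions 3 and 4, together with the monotonicity of $K$, give $\tau$ and $S_1,\dots,S_m$ such that

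$$\max_{\gamma\in J}\rho(\Pi(\gamma))<e^{-(1-\varepsilon)\tau},\qquad\lambda_{\min}\Big(\sum_kS_k\Big)\le\frac\tau{aK(a/b)}.$$

Add $(\varepsilon\tau/m)I$ to every $S_k$. This increases the eigenvalue by $\varepsilon\tau$ and multiplies $\Pi(\gamma)$ by $e^{-\varepsilon\tau\gamma}$. In particular, $\rho(\Pi(\gamma))\le e^{-\tau}$ for $\gamma\ge1/\varepsilon$. For both finite and infinite $b$, we now have

$$\sup_{a\le\gamma\le b}\rho(\Pi(\gamma))<e^{-(1-\varepsilon)\tau}.\tag{12}$$

Let $c_1,\dots,c_{2m}$ list one orthonormal eigenbasis of each $S_k$, so that $\sum_jc_jc_j^\top=mI$. For small $\theta>0$, each $S_k-\theta mI$ is a nonnegative combination of the matrices $c_jc_j^\top$. Hence $S_k=\sum_j\alpha_{kj}c_jc_j^\top$ with all $\alpha_{kj}\ge\theta$.

Apply Proposition 5 with $\lambda:=1-\varepsilon$ and with $\delta$ smaller than the gap in (12). Assumption 1 holds because $A$ is scalar, and the system is jointly observable because the $c_j$ span $\mathbb R^2$. If all $\gamma_i\in[a,b]$, then $\bar\gamma\in[a,b]$, so $r_1>\lambda$ and the observer is stable. Finally,

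$$\gamma_{\rm av}=\frac\lambda{\mu_1}\ge\frac{1-\varepsilon}{1/(aK(a/b))+\varepsilon},$$

which exceeds $ca$ for small $\varepsilon$. ■

**Remark 1:** Since $K(k)\to\infty$ as $k\to1$, an individual stabilizing gain can be arbitrarily small compared with $\gamma_{\rm av}$. The cost is an exponentially narrow gain margin. Indeed, $K(k)=\frac12\ln\frac8{1-k}+o(1)$. If $(a,b)\subseteq\mathcal S$ and $a=\gamma_{\rm av}/s$, then (9) forces

$$1-a/b\le(8+o(1))\,e^{-2s}\qquad\text{as }s\to\infty.$$

By Theorem 2, this estimate is asymptotically exact. □

**Remark 2:** The repeated eigenvalue in Theorem 2 is necessary. Under Assumptions 1 and 2, if every eigenvalue with positive real part is simple, then every $\gamma\in\mathcal S$ exceeds $\gamma_{\rm av}$.

This follows from a standard argument for positive systems (compare [9]). For a simple eigenvalue or pair, $\bar{\mathcal O}_i\cap\mathcal R_d$ is $\{0\}$ or $\mathcal R_d$. Up to a Kronecker factor $I$, the matrix $H_p$ is then a principal submatrix of $\mathcal L_p$, so its off-diagonal entries are nonpositive. The solution $\xi$ of (6) starting from the all-ones vector is therefore positive. For a unit vector $w$, the inequality $w_i^2\xi_j/\xi_i+w_j^2\xi_i/\xi_j\ge2w_iw_j$ gives

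$$\frac d{dt}\sum_iw_i^2\ln\xi_i\ge-\gamma\,w^\top H_{\sigma(t)}w.$$

Thus $\sqrt N\,\|\Phi_\gamma(s+\tau,s)\|\ge\exp\big(-\gamma\lambda_{\min}(\int_s^{s+\tau}H_{\sigma(t)}dt)\big)$, and so $r_d(\gamma)\le\gamma\mu_d$. □

### C. Necessity of the Two Assumptions

**Proposition 6:** If either Assumption 1 or Assumption 2 is dropped, then there is no $c>0$ such that $\gamma^*$ is always at least $c$ times the threshold of the averaged graph. This holds even for jointly observable systems over periodic networks. □

*Proof:* *Without Assumption 2.* Let $\dot x=x\in\mathbb R$ be measured by agent $N$ only. Take a directed ring with unit weights whose orientation reverses every $1/2$ time unit.

In each phase, $H_p$ is the identity minus a shift on $\mathbb R^{N-1}$. The induced $\infty$-norm of $e^{-\gamma H_p/2}$ is the probability that a sum of $N-1$ independent exponential variables of rate $\gamma$ exceeds $1/2$. By Markov's inequality, it is at most $2N/\gamma$. Hence $\gamma^*\le2\sqrt e\,N$.

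The averaged matrix is tridiagonal, with least eigenvalue $1-\cos(\pi/N)$. The threshold of the averaged graph is thus at least $2N^2/\pi^2$. The ratio tends to zero as $N\to\infty$.

*Without Assumption 1.* Let $N=2$, $w:=\frac13(2,2,1)^\top$, and

$$A:=-I_3+27e_1(e_2-2e_3)^\top,\qquad C_1:=e_3^\top,\qquad C_2:=I-ww^\top.$$

Both kernels are $A$-invariant, so $\bar{\mathcal O}_1=\operatorname{span}\{e_1,e_2\}$ and $\bar{\mathcal O}_2=\operatorname{span}\{w\}$. On a fixed undirected link of weight $1$ with $\gamma=1$, system (5) on $\mathcal W$ has the matrix

$$-2I+\begin{bmatrix}0&27&2/3\\0&0&2/3\\2/3&2/3&0\end{bmatrix}.$$

The nonnegative summand has a cycle of length three with product $12$, so its Perron root is at least $12^{1/3}>2$. The threshold of this graph is therefore at least $1$.

Now activate the link with weight $\tau$ for one time unit in each period $\tau$. The averaged graph is unchanged. The coupling term is dissipative on $\mathcal W$, so the period map has norm at most $e^{\|A\|}\|e^{A(\tau-1)}\|$ for every common gain. Since $A$ is Hurwitz, this is less than $1$ for large $\tau$, and then $\gamma^*=0$. ■

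### D. Shape of the Stabilizing Set

Under Assumption 1, the stabilizing set of a fixed graph is a half-line or is empty. The sufficient conditions in [1, Thms. 3 and 4] also produce half-lines. For exponentially unstable systems over jointly connected networks, no such structure remains.

Let $\mathcal T_\Delta$ be the three-agent network that activates the undirected unit-weight links $\{1,2\}$, $\{2,3\}$, and $\{3,1\}$ cyclically, each for time $\Delta$.

**Theorem 3:** The following statements hold.

1. Under Assumptions 1 and 2, the stabilizing set of a periodic network is a finite union of open intervals. It is bounded away from zero if some mode of (6) has $\lambda_d>0$.
2. Let $\mathcal U\subset(0,\infty)$ be a nonempty finite union of open intervals with $\inf\mathcal U>0$. For every sufficiently large $\Delta$, there is a jointly observable system with diagonal $A$ that satisfies Assumption 1 and has $\mathcal S=\mathcal U$ over $\mathcal T_\Delta$. □

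The proof is given in the Appendix.

## V. Illustrative Example

Three phases already suffice to beat the averaged graph. Take $A=2I_2$, period $\tau=1$, and three sensors with

$$c_1=\tfrac12(\sqrt3,-1)^\top,\qquad c_2=\tfrac12(\sqrt3,1)^\top,\qquad c_3=e_2.$$

Let $S_1=c_1c_1^\top$, $S_2=c_2c_2^\top$, and $S_3=R\,c_3c_3^\top$. With $q=e^{-\gamma}$,

$$e_1^\top e^{-\gamma S_2}e^{-\gamma S_1}e_1=1-\tfrac32(1-q)+\tfrac38(1-q)^2=\frac{3q^2+6q-1}8.$$

For $\gamma\ge1.2$, we have $q<0.3012$, so this quantity lies in $[-0.125,\,0.135]$. Since $0.135<e^{-2}$, a large $R$ gives $\sup_{\gamma\ge1.2}\rho(\Pi(\gamma))<e^{-2}$. On the other hand, $\sum_ke_1^\top S_ke_1=3/2$.

Add $\theta\sum_jc_jc_j^\top=\frac32\theta I$ to each $S_k$, with $\theta>0$ small, and apply Proposition 5 with sufficiently many relays. The resulting observer is stable whenever all $\gamma_i\ge1.2$. Its averaged graph has the threshold

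$$\gamma_{\rm av}\ge\frac2{3/2+9\theta/2}>1.33.$$

For common gains between $1.2$ and $1.33$, replacing this switching network by its time average destroys stability.

## VI. Conclusion

For commutative coupling over undirected networks, switching can reduce the gain threshold to nearly $2/\pi$ times that of the averaged network, and no further. Smaller stabilizing gains are possible only within bounded intervals, whose width is limited sharply by (9). Both assumptions are needed for these bounds. The constructions place no limit on the number of agents or phases, and the best constant when either number is prescribed remains open.

## Appendix: Proof of Theorem 3

1\) Let $\tau$ be the period. Since the $H_p$ are symmetric, the entries of $e^{\lambda_d\tau}\Phi_\gamma(\tau,0)$ are finite real combinations of real exponentials in $\gamma$. Such functions form a ring, and each nonzero one has finitely many real zeros. By the Schur–Cohn test, stability is described by finitely many strict polynomial inequalities in these entries. This proves the first claim. The second follows from $r_d(\gamma)\le\gamma\max_p\|H_p\|$.

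2\) *Step 1: reduction.* Put $a:=\inf\mathcal U$. Consider a scalar mode with eigenvalue $2a/3$ that is measured by agents 2 and 3 only. Its coupling-only rate over $\mathcal T_\Delta$ is $2\gamma/3$, so its stabilizing set is $(a,\infty)$. This settles the case $\mathcal U=(a,\infty)$.

Direct sums of systems preserve Assumption 1 and joint observability, and they intersect the stabilizing sets. It remains to find a system with $A=\lambda I$ whose stabilizing set agrees with $\mathcal U$ on $(a,\infty)$.

The set $(a,\infty)\setminus\mathcal U$ is a finite union of disjoint closed intervals. Let $b_1\le\dots\le b_m$ be their finite endpoints, with a one-point interval counted twice. Put $p(q):=\pm\prod_j(q-e^{-b_j})$ and $P(z):=p(e^{-z})$, with the sign chosen so that $P(a)<0$. Then, for $\gamma>a$,

$$\gamma\in\mathcal U\iff P(\gamma)<0.\tag{13}$$

*Step 2: a family of systems.* Let $\mathcal B$ be the closed unit ball of the real polynomials of degree less than $m$, in any norm. For $f\in\mathcal B$, write $p+f=\sum_{k=0}^mp_kq^k$, and define $\alpha,\beta\in\mathbb R^{m+1}$ by

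$$\alpha_k+\beta_k/4=p_k,\qquad\alpha_k/4+\beta_k=1.$$

Fix unit vectors $g_1,g_2\in\mathbb R^2$ with $g_1^\top g_2=1/2$. For $\Delta>m$ and $\eta>0$, put $D:=\operatorname{diag}(0,1,\dots,m)$, $X:=I-D/\Delta$, and $Y:=(I-X^2)^{1/2}$. In $\mathbb R^n=\mathbb R^2\times\mathbb R^{m+1}\times\mathbb R^{m+1}$, define

$$\bar{\mathcal O}_1:=\{(sg_1,y,0)\},\qquad\bar{\mathcal O}_2:=\{(sg_2,Xy,Yy)\},\qquad\bar{\mathcal O}_3:=\operatorname{span}\{u,v\},$$

where $s\in\mathbb R$ and $y\in\mathbb R^{m+1}$ are free. Here $u$ and $v$ are the unit vectors along $(g_1,\sqrt\eta\,\alpha,0)$ and $(g_2,\sqrt\eta\,X\beta,\sqrt\eta\,Y\beta)$, respectively.

Choose $C_i$ with kernel $\bar{\mathcal O}_i$. For $A=\lambda I$, these kernels are the unobservable subspaces. The first block shows that $\bar{\mathcal O}_1\cap\bar{\mathcal O}_3=\operatorname{span}\{u\}$ and $\bar{\mathcal O}_2\cap\bar{\mathcal O}_3=\operatorname{span}\{v\}$. Hence the system is jointly observable.

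*Step 3: the limit $\Delta\to\infty$.* Fix $\eta$, and allow a complex gain $z$ with $\operatorname{Re}z\ge a/2$. Regard each phase map of the coupling-only system as an operator on triples $(x_1,x_2,x_3)$, extended by zero on $\mathcal W^\perp$. All limits below are uniform in $z$ and $f$.

In the orthonormal coordinates $(s,y)$, the cross Gram matrix of $\bar{\mathcal O}_1$ and $\bar{\mathcal O}_2$ is $\operatorname{diag}(1/2,X)$. The link $\{1,2\}$ thus has the eigenvalues $1/2$, $3/2$, $k/\Delta$, and $2-k/\Delta$, for $k=0,\dots,m$. Only the modes with eigenvalues $k/\Delta$ survive in the limit. This phase then replaces both $x_1$ and $x_2$ by

$$\Lambda(x_1+x_2)/2,\qquad\Lambda:=\operatorname{diag}(O,e^{-zD},O).$$

On $\bar{\mathcal O}_2\times\bar{\mathcal O}_3$, the link $\{2,3\}$ has the one-dimensional kernel spanned by $(v,v)$, also at $\Delta=\infty$. By compactness, its other eigenvalues stay bounded away from zero. In the limit, it replaces $x_2$ and $x_3$ by $vv^\top(x_2+x_3)/2$. Likewise, the link $\{3,1\}$ replaces $x_3$ and $x_1$ by $uu^\top(x_3+x_1)/2$.

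From now on, $u$ and $v$ denote the limiting vectors, and $c:=u^\top v=1/2+O(\eta)$. The range of the limiting period map lies in $\{(su,tv,su)\}$. Composing the three maps shows that it acts on $(s,t)$ by

$$\begin{bmatrix}c^2/4&0\\c/2&0\end{bmatrix}+\frac14\begin{bmatrix}1&c/2\\0&1\end{bmatrix}G,\tag{14}$$

where

$$G:=[u\ \ v]^\top\Lambda\,[u\ \ v]=\eta\sum_ke^{-kz}\begin{bmatrix}\alpha_k\\\beta_k\end{bmatrix}\begin{bmatrix}\alpha_k&\beta_k\end{bmatrix}+O(\eta^2).$$

The first matrix in (14) has the eigenvalues $0$ and $c^2/4$. The latter has left eigenvector $(1,0)$ and right eigenvector $(c/2,1)^\top$. For small $\eta$, the dominant eigenvalue of (14) is therefore simple and equals

$$\frac{c^2}4+\frac1{2c}\begin{bmatrix}1&c/2\end{bmatrix}G\begin{bmatrix}c/2\\1\end{bmatrix}+O(\eta^2)=\frac{c^2}4+\eta\,(p+f)(e^{-z})+O(\eta^2).$$

Given $\varepsilon>0$, choose $\eta$ small and then any sufficiently large $\Delta$. The true period map then has a simple dominant eigenvalue $\zeta(z)$ near $1/16$, and

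$$\psi(z):=\frac{\zeta(z)-c^2/4}\eta=P(z)+f(e^{-z})+E_f(z),\qquad|E_f|\le\varepsilon.$$

By simplicity of $\zeta$, the function $E_f$ is holomorphic on $\operatorname{Re}z>a/2$, real for real $z$, and jointly continuous in $(f,z)$.

*Step 4: exact endpoints.* Let $I_f$ be the real polynomial of degree less than $m$ such that $E_f(z)-I_f(e^{-z})$ vanishes at $b_1,\dots,b_m$, with multiplicities. By Cauchy's estimate, $I_f$ is continuous in $f$ and has norm $O(\varepsilon)$, with a constant depending only on $\mathcal U$. For small $\varepsilon$, Brouwer's theorem gives $f\in\mathcal B$ with $f=-I_f$. For this $f$, the difference $\psi-P$ is uniformly $O(\varepsilon)$ and vanishes at the $b_j$ with multiplicities.

Let $\Omega:=\{z:a\le\operatorname{Re}z\le b_m+1,\ |\operatorname{Im}z|\le1\}$. The only zeros of $P$ in $\Omega$ are the $b_j$, so $(\psi-P)/P$ is holomorphic there. Since the $b_j$ are interior points and $p(0)\ne0$, the function $|P|$ is bounded away from zero on $\partial\Omega\cup[b_m+1,\infty)$. For small $\varepsilon$, we thus have $|(\psi-P)/P|<1$ on that set, and on $\Omega$ by the maximum principle. Hence $\psi$ and $P$ have the same sign on $[a,\infty)$.

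Finally, choose $\lambda>0$ so that $e^{3\lambda\Delta}c^2/4=1$. For $\gamma>a$, Proposition 1 shows that the observer is stable if and only if $\zeta(\gamma)<c^2/4$, that is, $P(\gamma)<0$. By (13), this means $\gamma\in\mathcal U$. ■

## References

[1] S. Koo, J. G. Lee, and H. Shim, "On stability of a distributed observer over switching networks: The case of commutative coupling," arXiv:2609.26065, 2026.

[2] T. Kim, C. Lee, and H. Shim, "Completely decentralized design of distributed observer for linear systems," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[3] T. Liu and J. Huang, "Distributed exponential state estimation of linear systems over jointly connected switching networks," arXiv:2205.00218, 2022.

[4] L. Wang, J. Liu, B. D. O. Anderson, and A. S. Morse, "Split-spectrum based distributed state estimation for linear systems," arXiv:2210.01232, 2022.

[5] S. Wang and M. Guay, "Distributed state estimation for jointly observable linear systems over time-varying networks," arXiv:2302.12161, 2023.

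[6] Y. Chen, T. Liu, and J. Huang, "Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems," arXiv:2602.07975, 2026.

[7] J. E. Cohen, S. Friedland, T. Kato, and F. P. Kelly, "Eigenvalue inequalities for products of matrix exponentials," *Linear Algebra Appl.*, vol. 45, 1982.

[8] N. Masuda, K. Klemm, and V. M. Eguíluz, "Temporal networks: Slowing down diffusion by long lasting interactions," arXiv:1305.2938, 2013.

[9] S. Liu, Y. Lou, and P. Song, "A new monotonicity for principal eigenvalues with applications to time-periodic patch models," *SIAM J. Appl. Math.*, vol. 82, 2022.

[10] Y. Chitour, P. Mason, and D. Prandi, "Worst exponential decay rate for degenerate gradient flows subject to persistent excitation," arXiv:2006.02935, 2020.

[11] S. D. Lawley, J. C. Mattingly, and M. C. Reed, "Sensitivity to switching rates in stochastically switched ODEs," *Commun. Math. Sci.*, vol. 12, pp. 1343–1352, 2014.

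[12] R. Jeter, A. Boateng, M. Porfiri, and I. Belykh, "Rate-selective synchronization in switching networks: When timing meets structure," arXiv:2611.03355, 2026.

[13] D. Sutter, M. Berta, and M. Tomamichel, "Multivariate trace inequalities," *Commun. Math. Phys.*, vol. 352, 2017.

[14] A. A. Gonchar, "Zolotarev problems connected with rational functions," *Math. USSR-Sbornik*, vol. 7, 1969.

[15] P. P. Vaidyanathan, *Multirate Systems and Filter Banks*. Prentice Hall, 1993.

[16] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
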